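# Copositive Representations of Subquadratic Order for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Povh and Rendl wrote the quadratic assignment problem (QAP) of size $n$, in symmetric Koopmans–Beckmann form, as a linear program over the completely positive matrices of order $n^2$. We show that order $O(n^{59/30})$ suffices for all real data, and that order $O(n\log n)$ suffices for polynomially bounded integer data. Our programs have two equations: a normalization, and a homogeneous equation with a copositive matrix that depends on the data. Their feasible sets are polytopes whose vertices have rank one and encode all permutations with their costs. Among programs of this kind the order $n\log n$ is optimal up to a constant factor, and almost all real instances need order $\Omega(n^{3/2})$.

**Key words**: quadratic assignment problem, copositive programming, permutation networks, lower bounds.

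**AMS Subject Classification (2020)**: 90C11, 90C20, 90C25, 90C27.

## 1 Introduction

Let $A,B,C$ be real $n\times n$ matrices, $n\ge2$, with $A$ and $B$ symmetric, and let $\Pi$ be the set of permutation matrices. The quadratic assignment problem is

$$\text{(QAP)}\qquad OPT_{QAP}=\min\{f(X)\colon X\in\Pi\},\qquad f(X)=\langle X,AXB+C\rangle .$$

Povh and Rendl [15, Theorem 4 and Corollary 5] proved that $O(n^2)$ linear equations cut the convex hull of the matrices $\mathrm{vec}(X)\mathrm{vec}(X)^T$, $X\in\Pi$, out of the completely positive cone of order $n^2$. Hence QAP is a linear program over that cone.

Burer [5] obtained such representations for a large class of mixed-binary quadratic programs, allowing also complementarity constraints. Arima, Kim and Kojima [2], Lieder [13] and Bomze et al. [4] showed how to aggregate the equations. Applied to the usual model of QAP, these results leave the order at $\Theta(n^2)$. The small linearization of Kaufman and Broeckx [11] also has $\Theta(n^2)$ variables.

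A permutation itself can be described more cheaply. Goemans [9] used sorting networks to formulate the permutahedron with $O(n\log n)$ inequalities, and Lim and Wright [14] based a nonlinear relaxation of QAP on such networks. Recently Friedl et al. [7] gave quadratic penalties for permutations with $O(n\log^2n)$ binary variables. The remaining difficulty is to express the objective of QAP with few variables and degree at most two. To our knowledge no exact copositive representation of order $o(n^2)$ was known, even for general 0–1 data.

We prove the following results. The word *representation* is defined in Subsection 1.2 and covers the model of [15] in aggregated form.

- After developing the tools in Section 2, we treat integer data of absolute value at most $U$ in Section 3. We construct in polynomial time a representation of order $O(n\sqrt{\log n\,\log(nU)})$. This is $O(n\log n)$ if $U$ is polynomial in $n$.

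- In Section 4 we show that every instance with real data has a representation of order $O(n^{59/30})$. This lowers the exponent in the theorem of Povh and Rendl with no additional assumption. The construction uses a randomly chosen set that depends only on $n$.

- In Section 5 we show that every representation has order at least $\log_2 n!$, and at least $(n/e)^{3/2}-n$ for almost all $C$. Under the Exponential Time Hypothesis, order $o(n\log n)$ is also impossible for efficiently constructed programs of the same form that only preserve the optimal value.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $\langle X,Y\rangle=\mathrm{trace}(X^TY)$. The vector $u$ has all entries equal to one. The matrix $X$ of a permutation $\pi$ has $x_{i,\pi(i)}=1$. In the space $\mathcal S_m$ of symmetric matrices of order $m$ we use two cones:

- the copositive cone $\mathcal C_m=\{H\colon y^THy\ge0\text{ for all }y\ge 0\}$,
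- the completely positive cone $\mathcal C_m^*$, consisting of the finite sums of matrices $yy^T$ with $y\ge0$.

For an index set $T$, the corresponding subvector is $y_T$ and the principal submatrix is $H_{TT}$.

### 1.2 Technical preliminaries

For $L\in\mathcal S_m$, $H\in\mathcal C_m$ and $d\in\mathbb R^m_+$ consider the program

$$\text{(CP)}\qquad\min\{\langle L,Y\rangle\colon\ \langle dd^T,Y\rangle=1,\ \langle H,Y\rangle=0,\ Y\in\mathcal C_m^*\}.$$

Let $\mathcal F$ be its feasible set, and put $\mathcal Y=\{y\ge0\colon y^THy=0,\ d^Ty=1\}$. We call (CP) a *representation of order $m$* of the instance $(A,B,C)$ if

(a) $d^Ty>0$ for every nonzero $y\ge0$ with $y^THy=0$;

(b) $\mathcal Y$ is finite, and there is a map $y\mapsto X_y$ from $\mathcal Y$ onto $\Pi$ with $y^TLy=f(X_y)$.

**Lemma 1** *If (a) holds, then $\mathcal Y$ is compact and $\mathcal F=\mathrm{CONV}\{yy^T\colon y\in\mathcal Y\}$. In particular, every representation has optimal value $OPT_{QAP}$.*

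**Proof:** The nonnegative zeros of $y^THy$ form a closed cone, and $d^Ty$ is positive on its nonzero elements. So $\mathcal Y$ is compact. Clearly $yy^T\in\mathcal F$ for $y\in\mathcal Y$.

Let $Y=\sum_ky^k(y^k)^T\in\mathcal F$ with nonzero $y^k\ge0$. The numbers $(y^k)^THy^k$ are nonnegative with sum zero, so they all vanish. By (a), $\mu_k=d^Ty^k>0$ and $y^k/\mu_k\in\mathcal Y$. Since $\sum_k\mu_k^2=1$, this expresses $Y$ as the required convex combination. □

The polytope of [15] arises from a representation of order $n^2$. Take $y=\mathrm{vec}(X)$, $d=u/n$, $L=B\otimes A+\mathrm{Diag}(\mathrm{vec}(C))$ and

$$y^THy=\|Xu-(d^Ty)u\|^2+\|X^Tu-(d^Ty)u\|^2+\sum_i\sum_{k\ne l}x_{ik}x_{il}.$$

The next lemma is needed for the lower bounds.

**Lemma 2** *Let $y\in\mathcal Y$ have support $T$. Then $H_{TT}y_T=0$. If $\mathcal Y$ is finite, then $y_T$ spans the kernel of $H_{TT}$.*

**Proof:** The positive vector $y_T$ minimizes $x^TH_{TT}x$ over $x\ge0$, so the gradient vanishes there. Suppose that $x$ lies in the kernel and is not a multiple of $y_T$. For small $\varepsilon$, the vectors $y_T+\varepsilon(x-(d_T^Tx)y_T)$, extended by zeros, are then infinitely many points of $\mathcal Y$. □

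## 2 Switching programs as copositive programs

We describe our constructions in an intermediate language. A *switching program* has *bits* $z_j\in\{0,1\}$ and a sequence of *gates*

$$w_t=z_{j(t)}\cdot\ell_t(z,w_1,\dots,w_{t-1}),\qquad t=1,\dots,\tau,$$

where each $\ell_t$ is an affine function with real coefficients. Thus the bits determine the gates. The program also has finitely many affine equations $g_i(z,w)=0$, called *tests*, and a *cost*, which is a polynomial of degree at most two in $(z,w)$. Its *size* is the total number of bits and gates.

A bit vector is *accepted* if it passes all tests. The program *models* an instance if there is a map $z\mapsto X_z$ from the accepted vectors onto $\Pi$ such that the cost at $z$ is $f(X_z)$.

The following lemma is a variant of Burer's theorem [5], with the constraints aggregated as in [2].

**Lemma 3** *If a switching program of size $\sigma$ models an instance, then the instance has a representation of order $2\sigma+1$. For a program with rational coefficients it can be computed in polynomial time.*

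**Proof:** Let $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of each $\ell_t$, constant term included. By induction, $|\ell_t|\le\Lambda^t\le M:=\Lambda^\tau$ for every bit vector.

Take $y=(y_0,z,\bar z,v,\bar v)\in\mathbb R^{2\sigma+1}$ and $d^Ty=y_0$. Substitute $w_t=v_t-Mz_{j(t)}$. Using $y_0$, homogenize $\ell_t$ and $g_i$ to linear forms and the cost to a quadratic form $y^TLy$. Define $H$ by

$$\begin{aligned}y^THy={}&\sum_j\big[(z_j+\bar z_j-y_0)^2+z_j\bar z_j\big]+\sum_i g_i^2\\&+\sum_t\big[(v_t+\bar v_t-\ell_t-My_0)^2+v_t\bar z_{j(t)}+\bar v_tz_{j(t)}\big].\end{aligned}$$

Every term is nonnegative for $y\ge0$. So $H$ is copositive, and at a nonnegative zero $y$ all terms vanish.

If such a zero has $y_0=0$, then $z=\bar z=0$, and induction on $t$ gives $v_t=\bar v_t=0$. This proves (a).

If $y_0=1$, then $z$ is a bit vector and $\bar z=u-z$. When $z_{j(t)}=1$ we get $\bar v_t=0$ and $v_t=\ell_t+M$, so $w_t=\ell_t$. When $z_{j(t)}=0$ we get $v_t=0$ and $\bar v_t=\ell_t+M$, so $w_t=0$. Thus $z$ determines $y$, the $w_t$ are the values of the gates, and $z$ is accepted. Conversely, for an accepted $z$ these formulas define a zero $y$ with $y_0=1$, and it is nonnegative by the choice of $M$. This proves (b). □

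Call a quantity *available* if it is an affine function of the bits and gates introduced so far. Multiplying an available vector by a constant matrix, such as $A$ or $B$, does not increase the size.

To multiply by a permutation matrix we use the Beneš network [3]. For $\nu=2^\kappa$ this is a fixed sequence of $\nu(2\kappa-1)/2$ pairs of positions in $[\nu]$. Every permutation of $[\nu]$ is obtained by going through the sequence and either exchanging the entries of the current pair or leaving them in place.

**Lemma 4** *With $O(n\log n)$ bits and gates and $O(n)$ tests one can introduce a variable permutation matrix $X$: each setting of these bits that passes the tests determines some $X\in\Pi$, and every $X\in\Pi$ occurs. For any available $p\in\mathbb R^n$, each of $Xp$ and $X^Tp$ can be made available with $O(n\log n)$ further gates.*

**Proof:** Choose $\nu=2^\kappa$ with $n\le\nu<2n$, and give each pair of the network a bit $z$. The conditional exchange

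$$(p_i,p_j)\mapsto\big(p_i+z(p_j-p_i),\ p_j-z(p_j-p_i)\big)$$

takes one gate. Going through the network applies a permutation matrix $\hat X$ of order $\nu$. Going through it backwards with the same bits applies $\hat X^T$.

If $\nu>n$, we test that $\hat X$ fixes the indicator vector of $[n]$. This holds exactly when $\hat X$ is block diagonal with a leading block $X\in\Pi$. Vectors from $\mathbb R^n$ are padded with zeros. □

## 3 A representation for integer data

We have $f(X)=\mathrm{trace}(W)$ for $W=X^T(AXB+C)$. By Lemma 4, the product of $W$ with a constant vector is cheap, but computing all $n$ columns of $W$ is too expensive. We therefore pack many entries of $W$ into the digits of one integer, so that the trace is the middle digit. This packing is the classical Kronecker substitution [8, Section 8.4].

**Theorem 5** *Let $A,B,C$ have integer entries of absolute value at most $U$, where $U$ is a positive integer. Then a representation with rational data and of order*

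$$O\big(n\sqrt{\log n\,\log(nU)}\big)$$

*can be constructed in time polynomial in $n$ and $\log U$.*

**Proof:** Put $K=n(nU^2+U)$, and let $N=2^\lambda$ be the least power of two greater than $2K$. Then $\log n\le\lambda=O(\log(nU))$.

Fix $h\in[n]$ and split $[n]$ into $k=\lceil n/h\rceil$ intervals $I_1,\dots,I_k$ of length at most $h$. Let $\rho(l)\in\{0,\dots,h-1\}$ be the position of $l$ in its interval. For $c\in[k]$ define constant vectors $p^c,q^c$, vanishing outside $I_c$, by

$$p^c_l=N^{h-1-\rho(l)},\qquad q^c_l=N^{\rho(l)}\qquad(l\in I_c).$$

Introduce a variable permutation matrix $X$. The vector

$$Wq^c=X^T\big(A\,X(Bq^c)+Cq^c\big)$$

requires two multiplications from Lemma 4. Hence $O(kn\log n)$ gates make available the number

$$\theta=\sum_{c=1}^k(p^c)^TWq^c=\sum_{j=0}^{2h-2}\theta_jN^j .$$

Here $\theta_j$ is the sum of the entries $W_{il}$ for which $i$ and $l$ lie in the same interval and $h-1-\rho(i)+\rho(l)=j$. Each row of $W$ contributes at most one entry to $\theta_j$, and $|W_{il}|\le nU^2+U$. So the $\theta_j$ are integers with

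$$0\le\theta_j+K<N,\qquad \theta_{h-1}=\mathrm{trace}(W)=f(X).\tag{1}$$

Introduce $(2h-1)\lambda$ new bits $\zeta_{ji}$, put $\delta_j=\sum_{i=0}^{\lambda-1}2^i\zeta_{ji}$, and add the test

$$\sum_{j=0}^{2h-2}\delta_jN^j=\theta+K\sum_{j=0}^{2h-2}N^j .$$

By (1) and the uniqueness of expansions in base $N$, exactly one setting of the new bits passes this test, namely the one with $\delta_j=\theta_j+K$ for all $j$. With the cost $\delta_{h-1}-K$, the program therefore models the instance. Its size is $O(kn\log n+h\lambda)$.

If $\lambda\le n^2\log n$, take $h=\lceil n\sqrt{(\log n)/\lambda}\,\rceil\le n$. Then $h\le2n\sqrt{(\log n)/\lambda}$ and $k\le2\sqrt{\lambda/\log n}$, so the size is $O(n\sqrt{\lambda\log n})$.

If $\lambda>n^2\log n$, take $h=1$. Then $\theta=f(X)$, so we use $\theta$ as the cost and omit the new bits and their test. The size $O(n^2\log n)$ is again $O(n\sqrt{\lambda\log n})$.

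In both cases the coefficients are integers computable in polynomial time, and Lemma 3 completes the proof. □

**Corollary 6** *For integer data bounded by a fixed polynomial in $n$, QAP is equivalent to a linear program with two equations over $\mathcal C^*_m$, where $m=O(n\log n)$. The program can be constructed in polynomial time.*

**Remark 1** *The cost in this proof is affine, and a gate is equivalent to the inequalities $|w_t|\le Mz_{j(t)}$ and $|w_t-\ell_t|\le M(1-z_{j(t)})$. Under the assumption of Corollary 6 we thus also obtain a mixed-binary linear formulation of QAP with $O(n\log n)$ variables and constraints.*

## 4 A representation for real data

Real entries cannot be separated into digits. Instead we write $X=R-S$, where $R$ has low rank and $S$ is supported on a small set $G\subseteq[n]^2$ that does not depend on $X$. The terms of $f$ that contain $R$ will need few multiplications from Lemma 4. The remaining terms are quadratic in $|G|$ bits.

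Given $G$ and an injection $\pi\colon T\to[n]$ with $T\subseteq[n]$, call $I\subseteq T$ a *clique* if $(i,\pi(j))\in G$ for all distinct $i,j\in I$. The idea of covering a permutation by such cliques is due to Pudlák, Rödl and Sgall [16], whose random set $G$ gives cliques of roughly logarithmic size. We need cliques of polynomial size. For this we define $G$ geometrically and group pairs of points by their midpoints, a device used for induced matchings by Alon, Moitra and Sudakov [1]. The resulting lemma is only a tool here, and we claim no priority for it.

We use two cases of Hoeffding's inequality [10]. A sum of at most $k$ independent uniform signs is at least $a>0$ with probability at most $e^{-a^2/(2k)}$. A binomial variable with parameters $k,p$ is at most $(p-\varepsilon)k$ with probability at most $e^{-2\varepsilon^2k}$.

Put

$$D=\lceil0.84\ln n\rceil,\qquad s=\lfloor n^{0.0336}/4\rfloor,\qquad t=8s\,3^D .$$

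Since $0.84\ln3<0.923$, we have $t=O(n^{0.957})$.

**Lemma 7** *For all sufficiently large $n$ there is a set $G\subseteq[n]^2$ with $|G|=O(n^{1.963})$ such that every injection $\pi\colon T\to[n]$ with $T\subseteq[n]$ and $|T|=t$ has a clique of size $s$.*

**Proof:** In one *trial* we choose $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\in\{-1,1\}^D$ independently and uniformly, and set

$$G_0=\{(i,k)\colon\langle\alpha_i,\beta_k\rangle\ge0.3D\}.$$

A given pair lies in $G_0$ with probability at most $e^{-0.045D}\le n^{-0.0378}$.

Fix $T$ and $\pi$. The pairs $(\alpha_i,\beta_{\pi(i)})$, $i\in T$, are independent. Call $(\alpha_i+\beta_{\pi(i)})/2\in\{-1,0,1\}^D$ the *type* of $i$. A type is *heavy* if it has at least $D/2$ nonzero entries. By symmetry, the type of $i$ is heavy with probability at least $1/2$. Conditionally on $i$ having type $\mu$, we have

$$\alpha_i=\mu+\xi_i,\qquad\beta_{\pi(i)}=\mu-\xi_i,$$

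where $\xi_i$ vanishes on the support of $\mu$ and has independent uniform signs elsewhere.

If $i\ne j$ have the same heavy type $\mu$, then

$$\langle\alpha_i,\beta_{\pi(j)}\rangle=\langle\alpha_j,\beta_{\pi(i)}\rangle=\|\mu\|^2-\langle\xi_i,\xi_j\rangle .$$

Call $i$ and $j$ *compatible* if this number is at least $0.3D$. Incompatibility requires $\langle\xi_i,\xi_j\rangle>0.2D$. For fixed $\mu$ and $\xi_j$ this inner product is a sum of at most $D/2$ independent signs. So incompatibility has probability at most $e^{-0.04D}\le1/(4s)$.

Keep one list for each heavy type, initially empty, and reveal the pairs $(\alpha_i,\beta_{\pi(i)})$ one at a time. As long as no list has $s$ members, append $i$ to the list of its type if that type is heavy and $i$ is compatible with all members of the list. Call such a step a *success*. Once a list has $s$ members, count all later steps as successes too. Whatever the earlier outcomes, a step is a success with probability at least $\frac12\cdot\frac34=\frac38$. The number of successes therefore stochastically dominates a binomial variable with parameters $t$ and $3/8$.

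Every list is a clique for $G_0$. If there is no clique of size $s$, then there are fewer than $s3^D=t/8$ successes. This has probability at most $e^{-t/8}$.

Now let $G$ be the union of the sets $G_0$ from $\lceil24\ln n\rceil$ independent trials. A fixed pair $(T,\pi)$ has no clique of size $s$ with probability at most $n^{-3t}$, and there are at most $n^{2t}$ such pairs. By Markov's inequality,

$$|G|\le4\lceil24\ln n\rceil\,n^{1.9622}$$

with probability at least $3/4$. Both required properties therefore hold with probability at least $3/4-n^{-t}\ge1/2$. □

**Theorem 8** *Every instance of QAP with real data has a representation of order $O(n^{59/30})$. The implied constant is absolute.*

**Proof:** For bounded $n$ we use the representation of order $n^2$. So let $n$ be large, and take $G$ from Lemma 7.

Fix a partition of $[n]$ into $\lfloor(n-t)/s\rfloor$ classes of size $s$ and fewer than $t+s$ singletons. The number of classes is

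$$r\le n/s+t+s=O(n^{0.9664}).$$

Let $E\in\{0,1\}^{n\times r}$ have the indicator vectors of the classes as its columns. Introduce two variable permutation matrices $X_1,X_2$ and write

$$X=X_1X_2^T,\qquad P=X_1E,\qquad Q=X_2E,\qquad R=PQ^T .$$

Let $S$ be the $n\times n$ matrix with a new bit in each position of $G$ and zeros elsewhere. With $\gamma=(1,2,4,\dots,2^{n-1})^T$, add the tests

$$S\gamma=X_1(EE^T-I)X_2^T\gamma .\tag{2}$$

Both $S$ and $X_1(EE^T-I)X_2^T=R-X$ are 0–1 matrices. By the uniqueness of binary expansions, (2) holds if and only if $S=R-X$.

We check that every $X\in\Pi$ comes from an accepted bit vector. Let $\pi$ be its permutation. As long as at least $t$ indices remain, Lemma 7 lets us remove a clique of size $s$. This yields $\lfloor(n-t)/s\rfloor$ disjoint cliques. Choose $X_1$ so that the columns of $P$ indicate these cliques and the remaining singletons, and put $X_2=X^TX_1$. Then $X_1X_2^T=X$ and

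$$R-X=(PP^T-I)X .$$

The nonzero entries of this matrix are in the positions $(i,\pi(j))$ with $i\ne j$ in a common clique. These positions belong to $G$, so we can set $S=R-X$.

It remains to define the cost. The bilinear form $\varphi(Z,Z')=\langle Z,AZ'B\rangle$ is symmetric. Hence $S=R-X$ gives

$$\varphi(X,X)=\varphi(S,S)+2\varphi(R,X)-\varphi(R,R).$$

Substituting $R=PQ^T$ and adding $\langle C,X\rangle=\langle C,R\rangle-\langle C,S\rangle$, we obtain

$$f(X)=\langle S,ASB-C\rangle+2\langle AP,XBQ\rangle-\langle P^TAP,Q^TBQ\rangle+\langle P,CQ\rangle.\tag{3}$$

We make the following $n\times r$ matrices available, in this order and column by column:

$$P=X_1E,\quad Q=X_2E,\quad V_1=X_1^T(AP),\quad V_2=X_2^T(BQ),\quad V_3=X_1V_2 .$$

Then $P^TAP=E^TV_1$, $Q^TBQ=E^TV_2$ and $XBQ=V_3$ are available. So the right-hand side of (3) is a polynomial of degree at most two in the bits and gates, and we take it as the cost.

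The program models the instance. Including (2), it uses $5r+2$ multiplications from Lemma 4. Its size is therefore

$$|G|+O(rn\log n)=O(n^{1.9664}\log n)=O(n^{59/30}),$$

and Lemma 3 applies. □

**Remark 2** *The only random step is the choice of $G$. It succeeds with probability at least $1/2$, and a successful choice serves all instances of size $n$.*

## 5 Lower bounds on the order

We first show that the order in Corollary 6 is optimal up to a constant factor.

**Theorem 9** *Every representation has order $m\ge\log n!$. Hence, for integer data bounded by a fixed polynomial in $n$, the least order of a representation is $\Theta(n\log n)$.*

**Proof:** By Lemma 2 and the equation $d^Ty=1$, distinct points of $\mathcal Y$ have distinct supports. So $n!\le|\mathcal Y|\le2^m$. The upper bound is Theorem 5. □

Under a complexity assumption we can drop condition (b). The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $k$ variables cannot be solved in time $2^{ck}$ times a polynomial in the input length. Cygan et al. [6, Theorem 3] proved that under ETH no algorithm decides in time $2^{o(n\log n)}$ whether one $n$-vertex graph is isomorphic to a subgraph of another. As they observe, this is the question whether $OPT_{QAP}=0$ for $C=0$, where $A$ and $B$ are the adjacency matrices of the first graph and of the complement of the second.

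**Theorem 10** *Assume ETH. No algorithm running in time $2^{o(n\log n)}$ turns every instance with 0–1 data into a program (CP) of order $o(n\log n)$ that has rational data, satisfies (a) and has optimal value $OPT_{QAP}$.*

**Proof:** It suffices to solve such a program in time $2^m$ times a polynomial in its encoding length. By Lemma 1 its value is the minimum of $y^TLy$ over the compact set $\mathcal Y$. Take a minimizer $y$ whose support $T$ is minimal, and put

$$\mathcal A_T=\{x\in\mathbb R^T\colon H_{TT}x=0,\ d_T^Tx=1\}.$$

By Lemma 2, $y_T\in\mathcal A_T$. All nonnegative points of $\mathcal A_T$, extended by zeros, lie in $\mathcal Y$. Since $y_T>0$, it is a stationary point of $x^TL_{TT}x$ on $\mathcal A_T$.

It is the only stationary point. Otherwise the quadratic would be constant on a line through $y_T$ in $\mathcal A_T$, and moving along this line until a coordinate vanishes would give a minimizer with smaller support.

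For each $T\subseteq[m]$ we can find the stationary points on $\mathcal A_T$ by solving a linear system. We keep a point if it is unique and nonnegative. The smallest objective value among the points kept is the optimal value. □

For real data a much larger order is necessary. The final step of the next proof is the dimension argument of Shoup and Smolensky [18], see also Raz [17].

**Theorem 11** *Suppose that the entries of $C$ are algebraically independent over the field generated by the entries of $A$ and $B$. For fixed $A,B$ this holds for almost all $C$. Then every representation has order*

$$m\ge(n/e)^{3/2}-n .$$

**Proof:** For each $X\in\Pi$ choose $y\in\mathcal Y$ with $X_y=X$. Let $T$ be its support and write $f=f(X)$. The vector $(Ly-fd)_T$ is orthogonal to $y_T$, so by Lemma 2 it lies in the range of $H_{TT}$. Choose $v\in\mathbb R^m$, supported in $T$, with

$$(Ly)_T=(Hv+fd)_T.\tag{4}$$

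In this way $(y,v,f)\in\mathbb R^{2m+1}$ becomes a function of $X$.

Fix $i,k\in[n]$. There is a derivation $a\mapsto a'$ of the field $\mathbb R$, that is, an additive map obeying the product rule, which sends $c_{ik}$ to $1$ and all other entries of $A,B,C$ to $0$. Indeed, extend the entries of $C$ to a transcendence basis of $\mathbb R$ over the field generated by $A$ and $B$, and take the partial derivative with respect to $c_{ik}$. In characteristic zero a derivation extends to every algebraic extension [12, Chapter VIII, §5].

Apply the derivation entrywise. We have $f'=x_{ik}$, and $y'$ is supported in $T$. The equations $(Hy)_T=0$ and $d^Ty=1$ give $(Hy')_T=-(H'y)_T$ and $d^Ty'=-(d')^Ty$. From $f=y^TLy$ and (4) we get

$$x_{ik}=y^TL'y+2(Ly)^Ty'=y^TL'y-2v^TH'y-2f\,(d')^Ty .$$

Here $L',H',d'$ do not depend on $X$. So each function $X\mapsto x_{ik}$ is a quadratic form in the $2m+1$ functions $(y,v,f)$.

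The $n!$ products $\prod_ix_{i,\pi(i)}$ are the indicator functions of the points of $\Pi$, so they are linearly independent. Each of them is a form of degree $2n$ in $(y,v,f)$. Therefore

$$\Big(\frac ne\Big)^n\le n!\le\binom{2m+2n}{2n}\le\Big(\frac{e(m+n)}n\Big)^{2n},$$

which gives $m+n\ge(n/e)^{3/2}$. □

**Remark 3** *Some dependence on $U$ in Theorem 5 is unavoidable. Fix integer $A,B$. The matrices $C$ that admit a representation of order less than $(n/e)^{3/2}-n$ form a semialgebraic set, by quantifier elimination and the bound $|\mathcal Y|\le2^m$. This set has measure zero by Theorem 11. It therefore lies in the zero set of a nonzero polynomial and misses some integer matrix $C$.*

**Remark 4** *For a subquadratic order the encoding must depend on the data. Let $q=\lfloor n/4\rfloor$, $i,k\in[q]$ and $j,l\in[2q]\setminus[q]$. Each of the $q^4$ functions $2(x_{ik}x_{jl}+x_{il}x_{jk})$ is the objective of a 0–1 instance. They are linearly independent, because exactly one of them is nonzero at a permutation that sends $i$ to $k$, $j$ to $l$ and the rest of $[2q]$ outside $[2q]$. If $\mathcal Y$ and $y\mapsto X_y$ are the same for all these instances, then their matrices $L$ are linearly independent, and $m(m+1)/2\ge q^4$.*

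## 6 Summary and practical implications

Table 1 collects the bounds. The upper bounds come from Theorems 5 and 8, and the lower bounds from Theorems 9 and 11.

| data | order in [15] | new upper bound | lower bound |
|---|---|---|---|
| integers bounded by $n^{O(1)}$ | $n^2$ | $O(n\log n)$ | $\log n!$ |
| integers bounded by $U$ | $n^2$ | $O(n\sqrt{\log n\,\log(nU)})$ | $\log n!$ |
| real numbers | $n^2$ | $O(n^{59/30})$ | $(n/e)^{3/2}-n$ for almost all $C$ |

Table 1: Bounds on the least order of a representation

The constants in Theorem 5 are moderate. For 0–1 data and $h=n$, the construction has order $13\,153$ for $n=128$ and $148\,437$ for $n=1024$, against $n^2=16\,384$ and $1\,048\,576$. The gain in Theorem 8 is asymptotic, and we have not optimized its exponent.

Both constructions use exponentially large coefficients, although their encoding length is polynomial for rational data. We make no claim about their numerical behaviour or the strength of their semidefinite relaxations. For real data the best possible exponent lies between $3/2$ and $59/30$, and its value remains open.
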